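\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Vex}{V_{\mathrm{ex}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Langevin Coupling + Lipschitz Envelopes\\ = Cold-Start Mixing for the Logconcave Ball Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Log-Sobolev inequalities bound the number of \emph{accepted} moves that the Metropolis ball walk needs from a cold start, but rejected proposals can be exponentially more numerous. We bound the total. Let $p$ be a logconcave density in $\R^n$ with log-Sobolev constant $\rho$, and suppose that $p\ge e^{-10n}\sup p$ on a ball of radius $4r$. Start the walk at a uniformly random point of the concentric ball of radius $r$, with step size $r/\sqrt n$ divided by a polylogarithmic factor. For large $n$ and $1/(\rho r^2)\le e^{cn}$, we prove that it reaches any fixed total variation accuracy in
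\[
O^*\Big(n+\frac{n^2}{\rho r^2}\Big)
\]
steps, rejections included. No smoothness, annealing or change of step size is needed. If $\log p$ varies by at most $\sqrt n$ on the larger ball, the walk may start at its center. For isotropic densities with support of diameter $D$, this gives $O^*(n^2D)$ steps from a ball around the centroid, the bound that Lee and Vempala obtained for accepted moves alone. The proof compares the walk with the Langevin diffusion over shrinking time windows to show that it does not stall in corners.
\end{abstract}

\section{Introduction}

This paper is about the running time of the simplest Metropolis algorithm for logconcave densities, when nothing is done to prepare its starting point. We begin with the algorithm and the parameter that will govern it.

\begin{defn}
The \emph{ball walk} for a density $p$, with step size $\delta$, moves from $x$ as follows. It picks $y$ uniformly from $B(x,\delta)$, goes to $y$ with probability $\min\{1,p(y)/p(x)\}$, and otherwise stays at $x$. A step in which it moves is \emph{proper}. The probability $\ell(x)$ of a proper step is the \emph{local conductance}.
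\end{defn}

\begin{defn}
The \emph{log-Sobolev constant} $\rho_p$ is the largest $\rho$ such that $\rho\int f^2\log f^2\,dp\le2\int|\nabla f|^2dp$ whenever $\int f^2dp=1$.
\end{defn}

Near a corner of the support, $\ell$ can be exponentially small. The classical analyses \cite{LS93,KLS97,LV07} deal with this by assuming a \emph{warm start}: if the initial density is at most $Mp$, the expected number of rejections is at most $M$ times its stationary value. For a start that is trivial to generate, such as a random point of a small ball, $M$ is in general at least exponential in $n$.

If only proper steps are counted, a warm start is unnecessary. Improving a bound of Kannan, Lov\'asz and Montenegro \cite{KLM06}, Lee and Vempala obtained the following.

\begin{thm}[\cite{LeeV}]\label{thm:LV}
If $p$ is isotropic and logconcave with support of diameter $D$, then $\rho_p\gtrsim1/D$, and the ball walk with $\delta=\Theta(1/\sqrt n)$ mixes in $O^*(n^2D)$ proper steps.
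\end{thm}

This does not bound the running time. Kook and Vempala \cite{KV25} asked whether the resulting count, $O^*(n^{2.5})$ after truncating the support, can be realized by an algorithm. They obtained $O^*(n^{2.75})$, and then $O^*(n^{2.5})$ \cite{KV26}, by annealing through a sequence of densities with a different sampler. Hit-and-run mixes in polynomial time from any interior point of a convex body \cite{LV06}. For random-walk Metropolis itself, cold-start and spectral gap bounds are available under smoothness or Lipschitz assumptions on $\log p$ \cite{DCWY,ALPW,LT26}. These control the acceptance probability directly, and they exclude walls and corners.

\subsection{Results}

Some condition on the start is unavoidable, since the walk can be placed in a corner. We use the normalization of \cite{KV26}.

\begin{defn}\label{def:cold}
Suppose that $p\ge e^{-10n}\sup p$ on $B(x_0,4r)$. A \emph{cold start of radius $r$} is either
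\begin{itemize}
\item[(i)] a uniformly random point of $B(x_0,r)$, or
\item[(ii)] the point $x_0$, provided that $\log p$ varies by at most $\sqrt n$ on $B(x_0,4r)$.
\end{itemize}
\end{defn}

For the uniform density on a convex body, (ii) allows any point at distance $4r$ from the boundary. Below, $n\ge2$ and $C_0,C_1$ are universal constants. Our main theorem counts every step.

\begin{thm}\label{thm:mix}
Let $p$ be a logconcave density in $\R^n$ with $\rho_p>0$, and let
\[
C_1\log\Big(n+\frac1{\rho_pr^2}\Big)\le\Lambda\le\frac n{20},\qquad\delta=\frac r{\Lambda^{C_0}\sqrt n}.
\]
From a cold start of radius $r$, the ball walk is within total variation distance $1/\Lambda$ of $p$ after any number of steps
\[
N\ge\Lambda^{C_1}\Big(n+\frac{n^2}{\rho_pr^2}\Big).
\]
\end{thm}

It rests on the fact that the walk does not stall, which needs no isoperimetric assumption.

\begin{thm}\label{thm:stall}
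Let $p$ be any logconcave density in $\R^n$, let $C_1\log n\le\Lambda\le n/20$ and $\delta=r/(\Lambda^{C_0}\sqrt n)$, and let $T\le e^\Lambda$ be a positive integer. From a cold start of radius $r$, with probability at least $1-1/\Lambda$, at least $T$ of the first $\Lambda^3T$ steps are proper.
\end{thm}

In the next statement the accuracy is fixed, $n$ is large, $D\le e^{cn}$, the step size is that of Theorem \ref{thm:mix}, and $O^*$ hides powers of $\log(nD)$ in (a) and of $\log n$ in (b).

\begin{cor}\label{cor:main}
\begin{itemize}
\item[(a)] For an isotropic logconcave density with support of diameter $D$, the ball walk mixes in $O^*(n^2D)$ steps from a uniform point of the ball of radius $1/36$ around the centroid. For an isotropic convex body, it does so from any point at distance $\Omega(1)$ from the boundary.
\item[(b)] For the standard Gaussian restricted to a convex set containing $B(0,1)$, it mixes from the origin in $O^*(n^2)$ steps.
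\end{itemize}
\end{cor}

Part (a) removes the word ``proper'' from Theorem \ref{thm:LV} for these starts. For the problem in (b), the annealing algorithm of \cite{KV25} uses $O^*(n^{2.5})$ queries. Section \ref{sec:opt} shows that the step size, and the term $n^2/(\rho_pr^2)$ at this step size, are optimal up to logarithms, and that the proviso in (ii) cannot be dropped. The powers of the logarithm in our bounds are large, and the dependence on the inverse accuracy is polynomial.

\section{Approach: Lipschitz envelopes}\label{sec:approach}

The letters $C,c$ denote positive universal constants that do not depend on $C_0,C_1$. We fix $C_0\ge600$ in Section \ref{sec:cons}, and then $C_1$. In particular, $\Lambda$ and $n$ exceed any constant we meet.

We may assume that $p=e^{-V}$ with $V$ convex and real-analytic. Indeed, convolve $p$ with a Gaussian of vanishing variance. With the same randomness, the first $N$ steps of the two walks agree with probability tending to one, and $1/\rho_p$ grows by at most the variance. We drop the normalization of $p$, translate and rescale, so that $x_0=0$ and
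\[
\delta^2=n+2,\qquad\min V=0,\qquad V\le11n\text{ on }B(0,3r),\qquad n\Lambda^{C_0}\le r\le e^\Lambda .
\]
In case (ii), $V$ varies by at most $2\sqrt n$ on $B(0,3r)$.

Let $Z$ be uniform on $B(0,\delta)$, with density $\phi$. Put
\[
\Delta_x(z)=V(x+z)-V(x),\quad\alpha_x=e^{-(\Delta_x)_+},\quad\ell(x)=\E\alpha_x(Z),\quad U(x)=-\log\E\alpha_x(2Z).
\]
The function $\alpha_x$ is logconcave and nonincreasing along rays from $0$, so $\ell\ge e^{-U}$. We call $x$ \emph{good} if $U(x)\le3\Lambda$.

The proper steps form a Markov chain $X_0,X_1,\dots$, the speedy walk of \cite{KLS97}. In case (ii) we let $X_0$ be the position after the first proper step. Its step law $S_x$ has density $\phi(y-x)\alpha_x(y-x)/\ell(x)$. It is reversible for $\mu=\ell p$, with edge density
\[
J(x,y)=\phi(x-y)\min\{p(x),p(y)\}.
\]
Let $F_j$ be the density of $X_j$ with respect to $\mu$. Since $\ell,p\ge e^{-11n}$ on $B(0,2r)$ and $F_{j+1}=SF_j$,
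\begin{equation}\label{eq:sup}
F_j\le e^{Cn}\quad\text{for all }j.
\end{equation}

Fix a time $k\le e^\Lambda$, and set
\[
R=\Lambda^2\sqrt{r^2+nk},\qquad\Omega=\Omega_k=\{|x|\le R,\ V(x)\le n\Lambda^2\},\qquad\kappa=\Lambda^{-20},\qquad\eps=\Lambda^{-120}.
\]
Note that $\vol(\Omega)\le e^{Cn\Lambda}$. Let $\cS_k$ be the event that $X_0,\dots,X_{k-1}$ are good and $X_0,\dots,X_k\in\Omega$.

\begin{defn}
A \emph{$\lambda$-envelope} is a positive function $g$ on $\Omega$ such that $\log g$ is $\lambda$-Lipschitz and $\int_\Omega g\,dp\le1$. We extend $\log g$ to $\R^n$ with the same Lipschitz constant.
\end{defn}

A slowly varying density cannot favor corners, so we aim to dominate $F_j$ by a moderate multiple of an envelope. The Langevin diffusion preserves envelopes, but we know of no such property for the walk. The proof has three parts.
\begin{enumerate}
\item Conditioned on any event that is not too rare, the walk follows the diffusion with a small relative error (Lemma \ref{lem:couple}). The difficulty is that the Metropolis filter feels $\nabla V$ only on uphill steps. The resulting error is antisymmetric in time and cancels across scales.
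\item When the walk produces little entropy, no nearby measure has much smaller relative entropy, and none is concentrated in corners unless its relative entropy is correspondingly larger (Lemma \ref{lem:key}).
\item Hence a bound $F_s\le e^Mg$ improves with time, while $g$ gets only slightly rougher (Lemma \ref{lem:improve}). Iterating over shrinking windows takes $M$ from $n\Lambda$ down to the logarithm of the inverse failure probability.
\end{enumerate}
The iteration is modeled on the Campanato schemes of elliptic regularity and homogenization \cite{AL87}.

\section{Preliminaries}

\subsection{Entropy and transport}

We write $W$ for the quadratic Wasserstein distance, and $\KL(\nu|m)=\int\log\frac{d\nu}{dm}d\nu$ for a probability $\nu$ and a finite measure $m$. Let
\[
H(\nu)=\KL(\nu|p),\qquad\cH(\nu)=\KL(\nu|\mu)=H(\nu)+\int\log\tfrac1\ell\,d\nu .
\]
A variable $\xi$ is \emph{subgaussian} if $\log\E e^{\beta(\xi-\E\xi)}\le C\beta^2$ for all $\beta$. A change of measure with relative entropy $\gamma$ then moves its mean by at most $C\sqrt\gamma$.

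\begin{thm}[\cite{OV}]\label{thm:OV}
A probability $m$ with log-Sobolev constant $\rho$ satisfies $W(\nu,m)^2\le2\KL(\nu|m)/\rho$. If $m$ is a finite logconcave measure and $\xi=u^2m$ and $\xi'$ are probabilities, then
\[
\KL(\xi|m)\le\KL(\xi'|m)+2\|\nabla u\|_{L^2(m)}W(\xi,\xi').
\]
\end{thm}

\begin{thm}[\cite{Mil}]\label{thm:Mil}
If every $1$-Lipschitz function has variance at most $\Sigma$ under a logconcave probability $m$, then $\mathrm{Var}_m u\le C\Sigma\int|\nabla u|^2dm$ for all $u$.
\end{thm}

The uniform measure on a ball of radius $\Theta(\sqrt d)$ in $\R^d$ is a $C$-Lipschitz image of the standard Gaussian (see \cite{LW}). So it and its marginals have log-Sobolev and Cheeger constants at least $c$. Let $G$ denote a standard Gaussian vector. The radial coupling shows that $Z$ and $G$ are at Wasserstein distance at most $C$. For $\alpha\ge0$ nonincreasing along rays,
\begin{equation}\label{eq:gauss}
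\E\alpha(2G)\le2\,\E\alpha(Z),
\end{equation}
because the density of $2G$ is at most $\phi$ on $B(0,\delta)$, and the averages of $\alpha$ over larger spheres are at most $\E\alpha(Z)$.

\subsection{The Langevin diffusion}

Let $P_u$ be the semigroup of $dY=dB-\frac12\nabla V(Y)du$ with normal reflection in $\Omega$. It is symmetric in $L^2(\Omega,p)$. The following facts are standard; see \cite{ASZ}, \cite[Section 5.5]{BGL} and \cite{Dav}.

\begin{lem}\label{lem:lang}
\begin{itemize}
\item[(a)] If $g$ is a $\lambda$-envelope, so is $P_ug$.
\item[(b)] If $\varphi$ is $\beta$-Lipschitz, then $\|e^{-\varphi}P_ue^\varphi\|_{2\to2}\le e^{u\beta^2/2}$.
\item[(c)] The measure $m=P_u(x,\cdot)$ has log-Sobolev constant at least $1/u$. For bounded $f>0$, we have $|\nabla\log P_uf(x)|^2\le\frac2u\KL\big(fm/P_uf(x)\,\big|\,m\big)$.
\item[(d)] Let $I_u$ be the Fisher information of $\nu P_u$ relative to $p$. Then $I_u$ is nonincreasing, $\frac d{du}H(\nu P_u)=-I_u/2$, and $\nu P_u$ has $W$-speed at most $\sqrt{I_u}/2$. The same holds for Brownian motion and Lebesgue measure.
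\end{itemize}
\end{lem}

\section{Main proof}

Let $k_1=\Lambda^{250}$ in case (i) and $k_1=n\Lambda^{250}$ in case (ii). This section proves the following tail bound.

\begin{thm}\label{thm:tail}
For $k_1\le k\le e^\Lambda$ and $0\le\Gamma\le2\Lambda$,
\[
\P\Big(\cS_k,\ U(X_k)+\log\frac1{\ell(X_k)}>\frac43\Gamma\Big)\le C\Lambda e^{-\Gamma}.
\]
\end{thm}

\subsection{One step of the walk}

Let $a(z)=(\delta^2-|z|^2)/2$. With $\Delta=V(y)-V(x)$, define the antisymmetric functions
\[
\omega(x,y)=\sgn(\Delta)\min\{a(y-x),10\Lambda\},\qquad\chi(x,y)=\sgn(\Delta)(1-e^{-|\Delta|}).
\]

\begin{lem}\label{lem:step}
Let $x$ be good, $Y\sim S_x$ and $b=\E Y-x$.
\begin{itemize}
\item[(a)] For every $1$-Lipschitz $\varphi$, the variable $\varphi(Y)$ is subgaussian.
\item[(b)] If $x,y\in\Omega$, then $2\ip b{x-y}\le(1+\E\omega(x,Y))(V(y)-V(x))+C\Lambda^2U(x)+1$.
\item[(c)] There is $\sigma(x)\ge0$ with $\ip bx\le Cn-r\sigma(x)$ and $1-\ell(x)\le\E\chi(x,Y)+C\sqrt{\sigma(x)}$.
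\end{itemize}
\end{lem}

\begin{proof}
We omit $x$ from the notation and write $z=Y-x$ inside expectations.

(a) By Pr\'ekopa's theorem, $v(s)=\int_{|z|\le s}\alpha$ is logconcave. Also $v(2\delta)/v(\delta)\ge2^ne^{-U}\ge e^{n/2}$. So $v(s)/v(\delta)\le e^{-n(\delta-s)/(2\delta)}$ for $s\le\delta$, which gives
\begin{equation}\label{eq:atail}
\P(a\ge t)\le e^{-2t/5}.
\end{equation}
Now argue as in \cite{GM}. If $A,A'\subseteq B(0,\delta)$ are at distance $t$, their midpoints have $a\ge t^2/8$. Logconcavity gives $\P(z\in A)\P(z\in A')\le e^{-t^2/10}$, and (a) follows.

(b) The function $\tilde\phi=a\phi$ is a logconcave probability density with $\nabla\tilde\phi=-z\phi$. Integration by parts gives
\begin{equation}\label{eq:parts}
b=-\E[a\nabla\Delta_+],\qquad(n+2)(\E a-1)=\E[a\ip{\nabla\Delta_+}z]\ge0 .
\end{equation}
The function $h(u)=\int\tilde\phi(z)e^{-u\Delta_+(z/u)}dz$ is logconcave, since $u\Delta_+(z/u)$ is jointly convex. As $\tilde\phi$ is a mixture of uniform densities on smaller balls, $h(1)$ and $h(1/2)$ lie in $[e^{-U},1]$. Hence $(\log h)'(1)\le2U$, that is,
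\begin{equation}\label{eq:persp}
\E\big[a(\ip{\nabla\Delta_+}z-\Delta_+)\big]\le2U\,\E a .
\end{equation}
Jensen's inequality gives $\E[a\Delta_+]/\E a\le\log(1/h(1))\le U$. With \eqref{eq:parts} we obtain $\E a\le2$ and $0\le\E a-1\le6U/n$.

By convexity, $\ip{\nabla V(Y)}{y-x}\le V(y)-V(x)+\ip{\nabla V(Y)}z-\Delta$. Multiply by $2a1_{\Delta>0}=a(1+\sgn\Delta)$, an identity that holds almost surely by analyticity. Then
\[
2\ip b{x-y}\le(\E a+\E[a\,\sgn\Delta])(V(y)-V(x))+8U .
\]
Since $|V(y)-V(x)|\le n\Lambda^2$, replacing $\E a$ by $1$ costs $6\Lambda^2U$. By \eqref{eq:atail}, truncating $a$ at $10\Lambda$ costs at most $1$.

(c) Let $\sigma=\E[a|\nabla\Delta_+|]$. Convexity at $Y$, tested on the point $r\nabla V(Y)/|\nabla V(Y)|$, gives
\begin{equation}\label{eq:virial}
r|\nabla V(Y)|\le11n-V(Y)+\ip{\nabla V(Y)}Y .
\end{equation}
Since $V(Y)\ge\Delta$, the first claim follows from \eqref{eq:parts} and \eqref{eq:persp}.

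For the second, let $\bar\alpha=\int\tilde\phi\alpha\le2\ell$ and $m=\int\phi|\alpha-\bar\alpha|$. Uphill, $\alpha\chi=\alpha(1-\alpha)$. Downhill, $\Delta(z)\ge-\Delta(-z)$ gives $\alpha\chi\ge-|\alpha(z)-\alpha(-z)|$. Thus $\ell\,\E\chi\ge\ell(1-\ell)-3m$. The density $\tilde\phi$ is a marginal of a ball in $\R^{n+2}$, so Cheeger's inequality gives $\int\tilde\phi|\alpha-\bar\alpha|\le C\ell\sigma$. The outer shell $\{a<t\}$ has $\phi$-measure at most $t$, and $\alpha$ averages at most $\ell$ there. So $m\le C\ell\sigma/t+3t\ell$, and we take $t=\sqrt\sigma$.
\end{proof}

\subsection{The steep part of the potential}

Let
\[
\bar V(x)=\min_{y\in\Omega}\{V(y)+\kappa|x-y|\},\qquad\Vex=V-\bar V .
\]
Then $\bar V$ is convex and $\kappa$-Lipschitz. On $\Omega$ we have $\Vex\ge0$, with $\Vex(x)>0$ only if $|\nabla V(x)|>\kappa$.

\begin{lem}\label{lem:steep}
If $g$ is a $\lambda$-envelope with $\lambda\le\eps r/R$, then $\int_\Omega e^{\Vex/2}g\,dp\le3$.
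\end{lem}

\begin{proof}
Let $y$ attain the minimum for $x$, and put $d=|x-y|$. The point $x'=\frac r{r+d}x$ is a convex combination of $y$ and a point of $B(0,r)$, so $V(x')\le V(y)+11nd/r$. Hence
\begin{equation}\label{eq:radial}
\Vex(x)\le V(x)-V(x')-\tfrac{\kappa r}2\log(|x|/|x'|).
\end{equation}
Fix a ray from $0$ with coordinate $u=\log|x|$. The derivative $V'(u)$ increases once it is positive. Let $u_0$ be the point where it reaches $\kappa r/2$. By \eqref{eq:radial}, $\Vex=0$ before $u_0$, and $\Vex\le v:=V(u)-V(u_0)$ after it. On the ray, $gp$ has density $e^{-V+nu}g$, and $(nu+\log g)'\le n+\lambda R\le\kappa r/8$. Given $u>u_0$, the density of $v$ is therefore $e^{-3v/4}$ times a nonincreasing function, so $\E e^{v/2}\le3$.
\end{proof}

As in \cite{KV26}, we also work on the epigraph of $V$. The \emph{lift} $\hat\nu$ of $\nu$ is the law of $(X,V(X)+\mathsf e)$, where $X\sim\nu$ and $\mathsf e$ is an independent standard exponential. For measures on $\Omega$,
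\begin{equation}\label{eq:lift}
\hat W(\nu,\eta):=W(\hat\nu,\hat\eta)\le2W(\nu,\eta)+\|\Vex\|_{L^2(\nu)}+\|\Vex\|_{L^2(\eta)} .
\end{equation}

\subsection{The conditioned walk}

Let $\cE\subseteq\cS_k$ be an event of the path $X_0,\dots,X_k$ with $\P(\cE)\ge e^{-\Gamma}$, and let $Q=\P(\cdot\,|\,\cE)$. In this subsection and the next, expectations and norms refer to $Q$. Let $\nu_j=f_j\mu$ be the law of $X_j$. Let $q_j$ be the law of $X_{j+1}$ given $X_0,\dots,X_j$, and $\gamma_j=\E\,\KL(q_j|S_{X_j})$. The chain rule gives $\sum_j\gamma_j\le\Gamma$.

With $\Pi_j$ the law of $(X_j,X_{j+1})$, define the \emph{entropy production}
\[
d_j=\KL\big(\Pi_j\,|\,f_j(x)J\big)+\KL\big(\Pi_j\,|\,f_{j+1}(y)J\big).
\]
Both terms are nonnegative. The first is at most $\gamma_j$, and the second exceeds the first by $\cH(\nu_j)-\cH(\nu_{j+1})$. Therefore
\begin{equation}\label{eq:mono}
\cH(\nu_{j+1})\le\cH(\nu_j)+\gamma_j,\qquad d_j\le\cH(\nu_j)-\cH(\nu_{j+1})+2\gamma_j .
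\end{equation}

\begin{defn}
An integer interval $[s,t]\subseteq[0,k]$ of length $\tau$ is a \emph{$\lambda$-window} for $\cE$ if, with $K=\lambda^2\tau$,
\[
\lambda\le\eps r/R,\qquad1\le\Gamma\le\min\{K,3\Lambda\},
\]
and $F_s(X_s)\le e^Kg(X_s)$ on $\cE$ for some $\lambda$-envelope $g$. We write $\zeta=\Gamma/K+\Lambda^{-16}$.
\end{defn}

In a window, $1/\tau\le\Gamma/\tau\le\lambda^2\le\eps^2$. The next lemma uses the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}.

\begin{lem}\label{lem:LZ}
In a $\lambda$-window, let $s\le i\le j\le t$ with $i-s$ and $j-s$ even. Let $\theta$ be antisymmetric, with $\theta(x,\cdot)$ subgaussian under $S_x$ for good $x$. Then
\[
\Big\|\sum_{i\le l<j}\theta(X_l,X_{l+1})\Big\|_2\le C\sqrt{K(j-i)},\qquad\|\Vex(X_j)\|_2\le CK .
\]
\end{lem}

\begin{proof}
Call the sum $\Xi$. For $l=s+1,s+3,\dots,j-1$, let $\theta_l(x,y)$ be $-\frac12\log g(y)+\beta1_{l>i}\theta(x,y)$ minus its mean under $y\sim S_x$. Then
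\[
g(X_s)e^{\beta\Xi}=\sqrt{g(X_s)}\,e^{\sum_l\theta_l(X_l,X_{l+1})}\cdot\sqrt{g(X_j)}\,e^{-\sum_l\theta_l(X_l,X_{l-1})}.
\]
The $Q$-law of $(X_s,\dots,X_j)$ is at most $e^{2K}g(X_s)$ times the $\mu$-stationary path measure, restricted to paths in $\Omega$ with good interior points. Apply Cauchy--Schwarz under this measure. Integrate the square of the first factor forward in time, and by reversibility the square of the second backward in time. Lemma \ref{lem:step}(a) and $\int_\Omega g\,d\mu\le1$ give
\[
\E e^{\beta\Xi}\le\exp\big(CK+C\beta^2(j-i)\big).
\]
Taking $\beta=\pm\sqrt{K/(j-i)}$ proves the first bound. For the second, take $\beta=0$ and put $e^{\Vex(X_j)/4}$ in the second factor. Lemma \ref{lem:steep} gives $\E e^{\Vex(X_j)/4}\le e^{CK}$.
\end{proof}

By Lemma \ref{lem:step}(a), this applies to $\theta(x,y)=\varphi(y)-\varphi(x)$ for $1$-Lipschitz $\varphi$. It also applies to the bounded functions $\chi$ and $\omega/\Lambda$.

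\begin{lem}\label{lem:avg}
In a $\lambda$-window,
\[
\sum_{s\le j<t-1}d_j\le CK,\qquad\sum_{s\le j<t}\E[1-\ell(X_j)]\le\sum_{s\le j<t}\E\big[1-e^{-U(X_j)}\big]\le C\sqrt\eps\,\tau .
\]
\end{lem}

\begin{proof}
Let $t'\in\{t-1,t\}$ have $t'-s$ even. We have $\cH(\nu_s)\le2K+\E\log g(X_s)$ and $\cH(\nu_{t'})\ge\E\log g(X_{t'})$. The first bound follows from \eqref{eq:mono} and Lemma \ref{lem:LZ}.

By Lemma \ref{lem:step}(a),(c),
\[
\E|X_{j+1}|^2-\E|X_j|^2\le Cn-2r\,\E\sigma(X_j)+CR\sqrt{\gamma_j}.
\]
Lemma \ref{lem:LZ} gives $\E|X_s|^2-\E|X_{t'}|^2\le CR\lambda\tau$, and $\sum\sqrt{\gamma_j}\le\sqrt{\Gamma\tau}\le\lambda\tau$. So $\sum_{j<t'}\E\sigma(X_j)\le C\eps\tau$. Now Lemma \ref{lem:step}(c), with Lemma \ref{lem:LZ} for $\chi$, gives $\sum\E[1-\ell(X_j)]\le C\sqrt\eps\,\tau$.

To pass to $U$, let $Z'$ be a sum of nine independent copies of $Z$. It is rotation invariant, and $|Z'|\ge2\delta$ with probability at least $c$. The probability that the ball walk from $x$ accepts nine proposals in a row is at most $\E\alpha_x(Z')$. Hence
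\[
1-e^{-U(x)}\le C\big(1-\E\alpha_x(Z')\big)\le C\sum_{i=0}^8S^i(1-\ell)(x).
\]
By Pinsker's inequality, $\E S^i(1-\ell)(X_j)\le\E[1-\ell(X_{j+i})]+\sum_{j\le l<j+i}\sqrt{\gamma_l}$. Sum over $j$, bounding the last nine terms by $1$.
\end{proof}

\subsection{Coupling with the diffusion}

\begin{lem}\label{lem:couple}
In a $\lambda$-window, for all $s\le j\le t$,
\[
\hat W(\nu_j,\nu_sP_\tau)\le C\lambda\big(\sqrt\zeta\,\tau+t-j\big).
\]
\end{lem}

\begin{proof}
Let $(Y_u)_{s\le u\le t}$ be the diffusion with $Y_s=X_s$.

\emph{Estimates for $Y$.} The law of $Y_u$ is at most $e^{2K}g_up$, where $g_u=P_{u-s}g$ is a $\lambda$-envelope. For $1$-Lipschitz $\varphi$, Lemma \ref{lem:lang}(b) with the function $\beta\varphi-\frac12\log g_u$ gives $\E e^{\beta(\varphi(Y_v)-\varphi(Y_u))}\le e^{CK+\beta^2(v-u)}$. With Lemma \ref{lem:steep}, this yields
\begin{equation}\label{eq:Y}
\|\varphi(Y_v)-\varphi(Y_u)\|_2\le C\sqrt{K(v-u)},\qquad\|\Vex(Y_u)\|_2\le CK .
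\end{equation}
As in Lemma \ref{lem:avg}, $H(\nu_s)-H(\nu_sP_\tau)\le CK$. So $Y_u$ has Fisher information $I\le CK/(u-s)$, and
\begin{equation}\label{eq:speed}
W(\nu_sP_{j-s},\nu_sP_\tau)\le C\lambda(t-j).
\end{equation}
The divergence theorem on $\Omega$ gives $\E\ip{\nabla V(Y_u)}{Y_u}\le n+R\sqrt I$. By \eqref{eq:virial}, $\E|\nabla V(Y_u)|\le(12n+R\sqrt I)/r$. Thus the probability that $\Vex(Y_j)>0$, averaged over $j$, is at most $C\eps/\kappa$.

\emph{Estimates for $X$.} Let $z=X_{j+1}-X_j$. The joint law of $(X_j,z)$ is at most $e^{6\Lambda}F_j(x)\mu(dx)\,\phi(z)\alpha_x(z)dz$. So the positive part of $V(X_{j+1})-V(X_j)$ has norm at most $C\Lambda$. By the tangent plane inequality, the negative part of $\bar V(X_{j+1})-\bar V(X_j)$ has norm at most $C\kappa\sqrt\Lambda$. These one-sided bounds extend Lemma \ref{lem:LZ} to times of either parity. Writing $\omega_l=\omega(X_l,X_{l+1})$, we get
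\begin{equation}\label{eq:X}
\|\Vex(X_j)\|_2\le C\Lambda K,\qquad\Big\|\sum_{i\le l<j}\omega_l\Big\|_2\le C\Lambda\sqrt{K(j-i)}\qquad(s\le i\le j\le t),
\end{equation}
and $\|\bar V(X_j)-\bar V(X_i)\|_2\le C\kappa\sqrt{\Lambda K(j-i)}$ for $j<t$. If $|\nabla V(x)|>\kappa$, then $1-\ell(x)\ge c\kappa$. So by Lemma \ref{lem:avg}, the probability that $\Vex(X_j)>0$ averages at most $C\sqrt\eps/\kappa$. Cauchy--Schwarz now gives
\begin{equation}\label{eq:ex}
\sum_{s\le j<t}\E\big[\Vex(X_j)+\Vex(Y_j)\big]\le C\Lambda^{-19}K\tau .
\end{equation}

\emph{The coupling.} We use a martingale embedding, in the spirit of \cite{EMZ}. Condition on the past at time $j$, and write $x=X_j$, $y=Y_j$, $q=q_j$. Let $\bar q$ be the mean of $q$, and $\gamma=\KL(q|S_x)$. Take a fresh Brownian motion $B$ on $[0,1]$ to drive $Y$. Let $X_{j+1}$ be the image of $x+B_1$ under the optimal map from $N(x,I)$ to $q$.

The martingale $M_u=\E[X_{j+1}\mid B_v,\ v\le u]$ stays in $\Omega$. So reflection can only decrease $|Y-M|$, and $\ip{\nabla V(Y)}{M-Y}\le V(M)-V(Y)$. It\^o's formula and Jensen's inequality give
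\begin{align*}
\E|Y_{j+1}-X_{j+1}|^2\le{}&|y-x|^2+2\ip{\bar q-x}{x-y}+W(q,N(x,I))^2\\
&+\E V(X_{j+1})-\int_0^1\E V(Y_{j+u})\,du .
\end{align*}
The relative entropy of $q$ to $\phi(\cdot-x)$ is at most $\gamma+U(x)$, so the Wasserstein term is at most $C(1+\gamma+U(x))$. Since $\int e^{\Delta_+}dS_x=1/\ell(x)$, we also have $\E V(X_{j+1})-V(x)\le\gamma+U(x)$. Replacing $\bar q-x$ by $b$ costs $C\sqrt\gamma\,|x-y|$, and then Lemma \ref{lem:step}(b) applies.

In its term $\int\omega\,dS_x\cdot(V(y)-V(x))$, split $V=\bar V+\Vex$ and use $|\int\omega\,dS_x|\le2$ for the second part. In the first part, replacing $S_x$ by $q$ costs $C\Lambda\kappa\sqrt\gamma\,|x-y|$. Put $w_j=\|X_j-Y_j\|_2$ and $\Theta_j=\bar V(Y_j)-\bar V(X_j)$. Using \eqref{eq:Y} for $V(y)-\E V(Y_{j+u})$, and averaging over the past,
\begin{align*}
w_{j+1}^2-w_j^2\le{}&C\big(1+\gamma_j+w_j\sqrt{\gamma_j}+\kappa\sqrt K+\Lambda^2\E U(X_j)\big)\\
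&+C\,\E\big[\Vex(X_j)+\Vex(Y_j)\big]+\E[\omega_j\Theta_j].
\end{align*}

\emph{Cancellation.} We bound the sum of the last terms as for a Young integral \cite{You}. Let $j_l$ be $j$ rounded down to $s+2^l\mathbb Z$. Since $\Theta_s=0$, we have $\Theta_j=\sum_{2^l\le\tau}(\Theta_{j_l}-\Theta_{j_{l+1}})$. For fixed $l$, the difference is constant on each of at most $2\tau/2^l$ blocks of length $2^l$, and its norm is at most $C\kappa\sqrt{\Lambda K2^l}$. There are at most $C\Lambda$ values of $l$. By \eqref{eq:X}, every partial sum of $\E[\omega_j\Theta_j]$ is therefore at most $C\Lambda^{5/2}\kappa K\tau$.

On good points, $U\le C\Lambda(1-e^{-U})$. Summing with Lemma \ref{lem:avg} and \eqref{eq:ex}, we find that $w=\max_jw_j$ satisfies
\[
w^2\le C\zeta K\tau+Cw\sqrt{\Gamma\tau}.
\]
So $w\le C\sqrt\zeta\,\lambda\tau$. Add \eqref{eq:speed} and apply \eqref{eq:lift}. Its extra terms are at most $C\Lambda K\le C\sqrt\zeta\,\lambda\tau$.
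\end{proof}

\subsection{Entropy production and corners}

Let $E=\{(x,h):x\in\Omega,\ h\ge V(x)\}$ and $\hat p=e^{-h}1_E$. Define
\[
\iota_h(y)=e^{-2(V(y)-h)_+},\qquad L(x,h)=\int\phi(y-x)\iota_h(y)\,dy,\qquad p^*=L^2\hat p .
\]
The measure $p^*$ is logconcave. On $E$ we have $\ell^2\le L\le1$, and $\iota_h$ is nonincreasing along rays from $x$. Also
\begin{equation}\label{eq:height}
\int_{V(x)}^\infty e^{-h}\iota_h(y)\,dh\le2\min\{p(x),p(y)\}.
\end{equation}

\begin{lem}\label{lem:smooth}
For bounded functions $u,v$ on $\R^n$, there is a locally Lipschitz $\tilde u$ on $E$ with
\[
\int\big(|\nabla\tilde u|^2+(\tilde u-v(x))^2\big)\,dp^*\le C\iint(v(x)-u(y))^2J(x,y).
\]
\end{lem}

\begin{proof}
Let $\psi=\min\{1,a\}\phi$, and let $\tilde u(x,h)$ be the average of $u(y)$ with weight $\psi(y-x)\iota_h(y)$. By monotonicity along rays, the total weight is at least $cL$. The derivative of the weight in a unit direction $(\theta,\theta')$ is at most $(|\ip\theta{y-x}|+2)\phi(y-x)\iota_h(y)$ in absolute value. By Cauchy--Schwarz,
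\[
L^2\big(|\nabla\tilde u|^2+(\tilde u-v(x))^2\big)\le C\int\phi(y-x)\iota_h(y)(u(y)-v(x))^2dy .
\]
Integrate against $\hat p$ and use \eqref{eq:height}.
\end{proof}

The next lemma says that mass in corners can be spread out by moving it a short distance.

\begin{lem}\label{lem:expand}
For every probability $\eta$ on $\Omega$ with bounded density, there are a number $m\ge\max\{0,\int U\,d\eta-C\}$ and a probability $\eta^*$ on $E$ such that
\[
\KL(\eta^*|p^*)\le H(\eta)-m+C\sqrt{1+m},\qquad W(\hat\eta,\eta^*)\le C\frac Rr\sqrt{1+m}.
\]
\end{lem}

\begin{proof}
Let $X\sim\hat\eta$ and $Y=X+4G$ in $\R^{n+1}$. Let $m=\mathsf h(Y)-\mathsf h(X)$, where $\mathsf h$ is differential entropy. By Lemma \ref{lem:lang}(d), the laws of $X$ and $Y$ are at distance at most $C\sqrt m$. The function $\Psi(y)=-\log\P(y+4G\in E)$ is convex. Since $X\in E$,
\[
m=\E\,\KL\big(\mathrm{Law}(X\mid Y)\,\big|\,N(Y,16I)\big)\ge\E\Psi(Y)\ge\E\Psi(X).
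\]
Integrating out the last coordinate of $G$ and using \eqref{eq:gauss} gives $e^{-\Psi(x,h)}\le Ce^{h-V(x)}e^{-U(x)}$ on $E$. So $m\ge\int U\,d\eta-C$.

We now shrink $Y$ back into $E$. Let $s=s(y)=\lceil C(1+\sqrt{\Psi(y)})\rceil$, with $C$ so large that Gaussian concentration gives $\P(\mathrm{dist}(y+4G,E)\le s)\ge0.9$. By convexity, also $\mathrm{dist}(y,E)\le s$. With $o=(0,11n+r)$ we have $B(o,r)\subseteq E$. So the $s$-neighborhood of $E$ lies in $o+(1+s/r)(E-o)$. Put
\[
y'=o+\frac{y-o}{1+2s/r}\in E .
\]
We claim that $\P(y'+2G\in E)\ge0.9$. If $s\le r/2$, this follows by scaling and convexity. Otherwise $B(y',r/4)\subseteq E$. By \eqref{eq:gauss}, it follows that $L(y')\ge c$.

Let $\eta^*$ be the law of $Y'$, and note that $\|s(Y)\|_2\le C\sqrt{1+m}$. Given the integer $s$, whose entropy is at most $C\E s$, the map is affine. So $\mathsf h(Y')\ge\mathsf h(Y)-C\E s-2(n+1)\E s/r$. The last coordinate of $Y$ is at least $-s$, so the map raises it by at most $5s$. Since $H(\eta)$ equals $-\mathsf h(X)$ plus the mean height of $X$, the entropy bound follows. Finally, $|Y'-Y|\le CsR/r+(|Y-o|-CR)_+$, and the last term has norm at most $C$.
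\end{proof}

For a subevent $\cE'\subseteq\cE$, primes will denote the corresponding conditional laws.

\begin{lem}\label{lem:key}
Suppose that $j<k$, $d_j\le c(r/R)^2$ and $\int(1-\ell)\,d\nu_j\le1/8$. Then there is $\cE'\subseteq\cE$ with $\P(\cE')\ge\P(\cE)/2$ such that, for every probability $\eta$ on $\Omega$ with bounded density,
\[
\cH(\nu_j')\le H(\eta)-0.9\int U\,d\eta+C\sqrt{d_j}\,\hat W(\nu_j',\eta)+C .
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:smooth} to $v=\sqrt{f_j}$ and $u=\sqrt{f_{j+1}}$. Squared Hellinger distance is at most relative entropy, so the right side is at most $Cd_j$.

Let $A$ be the set of $x$ such that $\ell(x)\ge1/2$ and the set
\[
I_x=\{h\in[V(x),V(x)+1]:\tilde u(x,h)\ge v(x)/2\}
\]
has length at least $1/2$. Then $\nu_j(A^c)\le1/4+Cd_j\le1/2$. Take $\cE'=\cE\cap\{X_j\in A\}$. Let $\nu^*$ be the law of $(X,h)$, where $X\sim\nu_j'$ and $h$ is uniform on $I_X$. Then
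\[
\nu^*\le C\tilde u^2p^*,\qquad W(\nu^*,\hat\nu'_j)\le C,\qquad\cH(\nu_j')\le\KL(\nu^*|p^*)+\log2 .
\]
By \eqref{eq:height}, $\int v^2dp^*\le2$, so the mass of $\tilde u^2p^*$ lies between $c$ and $C$. Its normalization $\xi$ can therefore be written as $\xi=b\nu^*+(1-b)\xi_0$, with $b\ge c$ and $\xi_0$ a probability.

Take $\eta^*$ from Lemma \ref{lem:expand}, and apply Theorem \ref{thm:OV} to $\xi$ and $\xi'=b\eta^*+(1-b)\xi_0$. The relative entropy of a mixture of two measures is within $\log2$ of the weighted average of their relative entropies, so the contribution of $\xi_0$ cancels:
\[
\KL(\nu^*|p^*)\le\KL(\eta^*|p^*)+C\sqrt{d_j}\,W(\nu^*,\eta^*)+C .
\]
Insert the bounds of Lemma \ref{lem:expand}, and use $C\sqrt{1+m}\le0.1m+C'$.
\end{proof}

\subsection{Improving an envelope}

\begin{lem}\label{lem:improve}
Let $[s,t]\subseteq[0,k]$ have length $\tau$. Let $\lambda_1\le\lambda\le\eps r/R$, $K=\lambda^2\tau$, $1\le M\le K$ and $1\le\Gamma\le\min\{K/2,2\Lambda\}$. For every $\lambda_1$-envelope $g$ there is a $(\lambda_1+2\sqrt{M/\tau})$-envelope $g'$ such that, with $M'=C\zeta^{1/4}K$,
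\[
\P\big(\cS_k,\ F_s(X_s)\le e^Mg(X_s),\ F_t(X_t)>e^{M'}g'(X_t)\big)\le e^{-\Gamma}.
\]
\end{lem}

\begin{proof}
Let $f=\ell F_s1_{\Omega\cap\{F_s\le e^Mg\}}$ and $g'=\frac12P_\tau(f+g)$. Then $\int_\Omega g'dp\le1$ and $g\le f+g\le e^{M+1}g$. For norms under $P_\tau(x,\cdot)$ and $\beta>1$, the Herbst argument and Lemma \ref{lem:lang}(c) give
\[
\log\frac{\|f+g\|_\beta}{\|f+g\|_1}\le M+1+(\beta-1)\frac{\lambda_1^2\tau}2 .
\]
Multiplied by $\beta/(\beta-1)$, the left side is a R\'enyi divergence, which bounds the relative entropy in Lemma \ref{lem:lang}(c). Optimizing $\beta$ gives $|\nabla\log g'|\le\lambda_1+\sqrt{2(M+1)/\tau}\le\lambda_1+2\sqrt{M/\tau}\le3\lambda$.

Suppose that the event $\cE$ in the statement has probability greater than $e^{-\Gamma}$. Then $[s,t]$ is a $\lambda$-window for $\cE$. By Lemma \ref{lem:avg}, some $j$ with $0<t-j\le\sqrt\zeta\,\tau$ has
\[
d_j\le C\lambda^2/\sqrt\zeta,\qquad\int(1-\ell)\,d\nu_j\le C\sqrt{\eps/\zeta}.
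\]
As $\zeta\ge\Lambda^{-16}$, Lemma \ref{lem:key} applies and gives $\cE'$. The interval is also a $\lambda$-window for $\cE'$, with $\Gamma+1$ in place of $\Gamma$.

Let $\eta=\nu_s'P_\tau$, so that $\eta\le4e^\Gamma g'p$. By Lemma \ref{lem:couple}, both $\nu'_j$ and $\nu'_t$ are within $\hat W$-distance $C\sqrt\zeta\,\lambda\tau$ of $\eta$. Hence
\[
H(\eta)\le\int\log g'\,d\nu_t'+C\Gamma+C\sqrt\zeta\,K .
\]
On the other hand, by \eqref{eq:mono} and Lemma \ref{lem:key},
\[
M'+\int\log g'\,d\nu_t'\le\int\log F_t\,d\nu_t'\le\cH(\nu_t')\le\cH(\nu_j')+\Gamma+1\le H(\eta)+C\zeta^{1/4}K+C\Gamma .
\]
Since $\Gamma\le\zeta K$, this is a contradiction once the constant in $M'$ is large enough.
\end{proof}

\begin{lem}\label{lem:env}
There is a universal constant $A$ with the following property. Let $k\ge k_1$ and $1\le\Gamma\le2\Lambda$. Let $m$ be an integer such that $\lambda=\sqrt{A\Gamma/m}$ lies in $[\eps r/(\Lambda R),\,\eps r/R]$. Then there is a $\lambda$-envelope $g$ with
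\[
\P\big(\cS_k,\ F_{k-m}(X_{k-m})>e^{A\Gamma}g(X_{k-m})\big)\le C\Lambda e^{-\Gamma}.
\]
\end{lem}

\begin{proof}
We have $\lambda^2k\ge\frac12\Lambda^{-246}\min\{k,r^2/n\}\ge\frac12\Lambda^4$, and so $m\le k/4$.

First we find a $\lambda/4$-envelope $g_0$ with $F_0(X_0)\le e^{M_0}g_0(X_0)$ on $\cS_k$, where $M_0=\lambda^2k/\Lambda$. If $k\ge n\Lambda^{250}$, then $M_0\ge n\Lambda^3/2$, and by \eqref{eq:sup} a constant will do. Otherwise we are in case (i), and $\lambda\ge\Lambda^{-124}$. Let $\tilde V\le V$ be the supremum of the tangent planes of $V$ at points of $B(0,r)$. It is $11n/r$-Lipschitz. Then
\[
g_0=\frac{\exp\big(\tilde V-\frac{2n}r(|x|-r)_+\big)}{2\,\vol\,B(0,r)}
\]
is a $13n/r$-envelope, and $F_0\le2e^{3\Lambda}g_0$ at good points. This suffices.

Put $m_0=k$ and $m_i=2^{I-i}m$ for $1\le i\le I$, with $I\le C\Lambda$ chosen so that $2m_1\le k<4m_1$. Apply Lemma \ref{lem:improve} successively on the intervals $[k-m_i,k-m_{i+1}]$, always with the same $\lambda$. Their parameters satisfy
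\[
K_{i+1}\ge K_i/6,\qquad K_{I-1}=A\Gamma,\qquad\zeta_i\le2^{i+1-I}/A+\Lambda^{-16}.
\]
For large $A$, the outputs $M_{i+1}=C\zeta_i^{1/4}K_i$ are at most $K_i/6$, as the next application requires. The Lipschitz constants stay below
\[
\frac\lambda4+2\lambda\sum_i\sqrt{M_i/K_i}\le\frac\lambda4+C\lambda\big(\Lambda^{-1/2}+A^{-1/8}+I\Lambda^{-2}\big)\le\lambda .
\]
Each application fails with probability at most $e^{-\Gamma}$.
\end{proof}

\subsection{Proof of the tail bound}

Lemma \ref{lem:env} loses a constant factor in the exponent, whereas we need $1/\ell$ to be integrable. We recover the factor by choosing a scale on which little entropy is produced.

\begin{proof}[Proof of Theorem \ref{thm:tail}]
We may assume that $\Gamma$ exceeds a large constant. Let $N$ be a large constant, and let $m_i=2^i\lceil A\Gamma(R/\eps r)^2\rceil$ for $0\le i\le N$. From the event in the theorem, remove the exceptional events of Lemma \ref{lem:env} for $m_0,\dots,m_N$. Call the rest $\cE$. It suffices to rule out $\P(\cE)\ge e^{-\Gamma}$.

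In that case each $[k-m_i,k]$ is a window with $K=A\Gamma$, both for $\cE$ and for any subevent of at least half its probability. Apply Lemma \ref{lem:avg} to the longest one. For some $1\le i\le N$, the sum of $d_j$ over $k-m_i\le j<k-m_{i-1}$ is at most $CA\Gamma/N$. So some $j$ in this range has
\[
d_j\le\frac{CA\Gamma}{Nm_i},\qquad\int(1-\ell)\,d\nu_j\le C2^N\sqrt\eps .
\]
Take $\cE'$ from Lemma \ref{lem:key}, and let $\eta=\nu_k'$. By Lemma \ref{lem:couple} on $[k-m_i,k]$, we have $\hat W(\nu_j',\eta)\le C\sqrt{A\Gamma m_i}$. Then \eqref{eq:mono} and Lemma \ref{lem:key} give
\[
H(\eta)+\int\log\tfrac1\ell\,d\eta=\cH(\nu_k')\le\cH(\nu_j')+\Gamma+1\le H(\eta)-0.9\int U\,d\eta+\frac{CA\Gamma}{\sqrt N}+\Gamma+C .
\]
For large $N$ this implies $0.9\cdot\frac43\Gamma\le1.1\Gamma+C$, which is false.
\end{proof}

\section{Consequences of the tail bound}\label{sec:cons}

\subsection{The walk does not stall}

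We prove Theorem \ref{thm:stall} in a slightly stronger form.

\begin{lem}\label{lem:stall}
Let $1\le T\le e^\Lambda$. With probability at least $1-C\Lambda^{-2}$, the event $\cS_T$ holds and the ball walk reaches $X_T$ within $\Lambda^3T$ steps.
\end{lem}

\begin{proof}
By Lemma \ref{lem:step}(c), $|X_j|^2-Cnj$ is a supermartingale until the first point that is not good. Up to and including that point, the maximal inequality on dyadic ranges gives $|X_j|\le\Lambda^2\sqrt{r^2+nj}$ for all $j\le T$, except with probability $C\Lambda^{-3}$. By \eqref{eq:sup}, the chance that some such $X_j$ has $V(X_j)>n\Lambda^2$ is at most $Te^{Cn\Lambda-n\Lambda^2}$. So we may assume that $X_j\in\Omega_j$ up to the first point that is not good.

Next we show that $U(X_j)\le1$ for all $j\le k_1$, except with probability $C\Lambda^{-2}$.

In case (ii), $|\nabla V|\le2\sqrt n/r$ on $B(0,2r)$, so $U\le1$ on $B(0,r)$. By the maximal inequality, the walk leaves this ball by time $k_1$ with probability at most $Cnk_1/r^2$.

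In case (i), let $B=B(0,r)$. Shifting the uniform law on $B$ by a vector of length at most $2\delta$ changes it by at most $Cn/r$ in total variation. Integrating along segments in $B$ gives
\[
\E\big[|\Delta_{X_0}(2Z)|\,;\,X_0+2Z\in B\big]\le\sup_{x\in B}\E|\ip{\nabla V(x)}{2Z}|\le Cn/r .
\]
So $\E[1-e^{-U(X_0)}]\le Cn/r$, and the law of $X_j$ is within $Cjn/r$ of that of $X_0$. A union bound gives failure probability $Ck_1^2n/r$.

For $k_1\le k\le T$, apply Theorem \ref{thm:tail} with $\Gamma=2\Lambda$. On $\cS_k$, the point $X_k$ is good and $1/\ell(X_k)\le e^{4\Lambda/3}$, except with probability $C\Lambda e^{-2\Lambda}$. A union bound proves the claim about $\cS_T$. Since $U\ge\log(1/\ell)$, the same theorem gives
\[
\P(\cS_k,\ 1/\ell(X_k)>u)\le C\Lambda u^{-3/2}\qquad(1\le u\le e^{4\Lambda/3}).
\]
Given the proper steps, the ball walk waits at $X_k$ for a time with mean $1/\ell(X_k)$. Off the exceptional events, the total wait therefore has expectation at most $C\Lambda T$. Markov's inequality finishes the proof.
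\end{proof}

\subsection{Mixing}

\begin{proof}[Proof of Theorem \ref{thm:mix}]
In our units, put $\Sigma=\max\{1/\rho_p,\,r^2/n\}$. Let $\mathcal Z=\int p$ and $\pi=p/\mathcal Z$. For a large universal constant $B$, let
\[
m=\lceil B\Sigma\rceil,\qquad k=\lceil3\Lambda\rceil m,\qquad\Gamma=3\log\Lambda .
\]
The hypothesis on $\Lambda$ ensures that $k\le e^\Lambda$.

We first check that $\pi(\Omega^c)\le e^{-\Lambda}$. Convexity gives $\int e^{-V/2}\le2^n\mathcal Z$, which handles $\{V>n\Lambda^2\}$. It also gives $V(2x)\ge V(x)-11n$. So for $X\sim\pi$, the law of $X/2$ is at most $e^{Cn}\pi$, and Theorem \ref{thm:OV} yields $\|X\|_2\le C\sqrt{n\Sigma}$. Since $R\ge\Lambda^2\sqrt{n\Sigma}$, Gaussian concentration for $\pi$ handles $\{|x|>R\}$. In particular, $\mathcal ZF_0\le e^{M_0}$ with $M_0=Cn\Lambda$.

\emph{Reaching a warm start.} We claim that for $B\Gamma\le M\le M_0$ and $s+m\le k$,
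\[
\P\big(\cS_k,\ \mathcal ZF_s(X_s)\le e^M,\ \mathcal ZF_{s+m}(X_{s+m})>e^{M/2}\big)\le e^{-\Gamma}.
\]
Suppose not, and call this event $\cE$. Then $[s,s+m]$ is a $\lambda$-window with $\lambda^2=M/m$ and envelope $1/\mathcal Z$, because $\lambda^2R^2\le Cn^2\Lambda^6\le\eps^2r^2$. By Lemma \ref{lem:avg}, Lemma \ref{lem:key} applies at some $j$ with $d_j\le CM/m$.

Stationarity of $\mu$ gives $\nu_j'\le2e^{\Gamma+M}\pi$. Let $\eta=\pi(\cdot\,|\,\Omega)$. By Theorem \ref{thm:OV}, Lemma \ref{lem:steep} and \eqref{eq:lift},
\[
\hat W(\nu_j',\eta)\le C\sqrt{\Sigma M}+CM\le C\sqrt{\Sigma M}.
\]
So
\[
M/2\le\cH(\nu'_{s+m})+\log\mathcal Z\le C\Gamma+CM\sqrt{\Sigma/m},
\]
which is false for large $B$.

Iterate the claim and use Lemma \ref{lem:stall}. Outside an event of probability $C\Lambda^{-2}$, the ball walk reaches $X_k$ within $N_1=\Lambda^3k$ steps, and $\mathcal ZF_k(X_k)\le\Lambda^{3B}$.

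\emph{From a random time to a fixed time.} Let $\mathsf P$ be the transition operator of the ball walk on $L^2(\pi)$. The marginals of $\phi$ are symmetric and unimodal, so its Fourier transform is at least $\min_t\frac{\sin t}t\ge-\frac14$. Writing $J$ as an integral over the level sets of $p$, as in \cite{RU}, shows that the spectrum of $\mathsf P$ lies in $[-\frac14,1]$.

Fix a set $A$, and let $u_i=\mathsf P^i(1_A-\pi(A))$. The spectral theorem gives $\|u_{i+1}-u_i\|_2\le C/i$ and $\ip{u_i}{(I-\mathsf P)u_i}\le C/i$. Let $N\ge2N_1$. By the strong Markov property, the probability that the ball walk is in $A$ at time $N$ differs from $\pi(A)$ by at most
\begin{equation}\label{eq:final}
C\Lambda^{-2}+\Lambda^{3B}\int\max_{N-N_1\le i\le N}|u_i|\,d\pi\le C\Lambda^{-2}+\Lambda^{3B}\big(\|u_N\|_1+CN_1/N\big).
\end{equation}

It remains to bound $\|u_N\|_1$. By \eqref{eq:virial}, $\int(1-\ell)\,d\pi\le\int|\nabla V|\,d\pi\le12n/r$. So $p^*/\mathcal Z\le\hat\pi$ has mass at least $1-e^{-\Lambda}-Cn/r$. A $1$-Lipschitz function $\varphi(x,h)$ differs from the $2$-Lipschitz function $x\mapsto\varphi(x,\bar V(x))$ by at most $\Vex(x)+h-V(x)$ on $E$. By Lemma \ref{lem:steep}, its variance under the normalized $p^*$ is at most $C\Sigma$.

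Theorem \ref{thm:Mil} and Lemma \ref{lem:smooth}, with $u=v=u_N$, now show that $u_N$ has variance at most $C\Sigma/N$ under this measure. Since $|u_N|\le1$ and $\int u_N\,d\pi=0$,
\[
\|u_N\|_1\le C\big(\sqrt{\Sigma/N}+e^{-\Lambda}+n/r\big).
\]
Fix $C_0=\max\{600,3B+2\}$. Then \eqref{eq:final} is at most $1/\Lambda$ for $N\ge\Lambda^{6B+7}\Sigma$. In the original units, $\Sigma\le2\Lambda^{2C_0}(n+n^2/(\rho_pr^2))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
An isotropic logconcave density satisfies $p\ge2^{-n}p(0)$ on $B(0,1/9)$ \cite[Theorem 5.14]{LV07}, and $p(0)\ge e^{-n}\sup p$ \cite{Fra}. So we may take $r=1/36$. In a convex body, we take $4r$ to be the distance from the start to the boundary, or $1$ if that is smaller. Theorem \ref{thm:LV} gives $1/\rho_p\lesssim D$, which proves (a). In (b), $\rho_p\ge1$ by the Bakry--\'Emery criterion, and $\log p$ varies by $1/2$ on $B(0,1)$.
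\end{proof}

\section{Optimality of the bounds}\label{sec:opt}

We return to the original units.

\begin{lem}
\begin{itemize}
\item[(a)] Let $p$ be uniform on $[-D,D]\times[-4r,4r]^{n-1}$ with $D\ge4r$. From the origin, the ball walk needs $\Omega(n/(\rho_p\delta^2))$ steps to come within distance $1/4$ of $p$.
\item[(b)] If $p\propto e^{-n|x|^2/(2r^2)}$, then $\ell\le e^{-n\delta^2/(32r^2)}+2^{-n}$ on $B(0,r)$.
\item[(c)] If $p\propto e^{-2n|x|/r}$ on $B(0,4r)$, then $\ell(0)\le e^{-n\delta/r}+2^{-n}$.
\end{itemize}
\end{lem}

\begin{proof}
In (a), $1/\rho_p=\Theta(D^2)$. By symmetry, the drift of the first coordinate points toward $0$. Its second moment after $N$ steps is therefore at most $N\delta^2/(n+2)$, whereas $|x_1|\ge D/2$ with probability $1/2$ under $p$.

In (b), use $\alpha_x\le e^{-\Delta_x/2}$. Given $|Z|$, the variable $\ip xZ$ has Gaussian exponential moment bounds with variance $r^2|Z|^2/n$. So $\ell(x)\le\E e^{-n|Z|^2/(8r^2)}$. Both (b) and (c) now follow from $\P(|Z|\le\delta/2)=2^{-n}$.
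\end{proof}

All three densities satisfy the hypothesis of Definition \ref{def:cold} at $x_0=0$. By (b), a step size that exceeds $r/\sqrt n$ by a logarithmic factor can freeze the walk for superpolynomial time. By (a), no step size $\delta\le r/\sqrt n$ improves the term $n^2/(\rho_pr^2)$ in general. By (c), when $\Lambda$ is polylogarithmic in $n$, the walk of Theorem \ref{thm:mix} can wait $e^{n^{1/2-o(1)}}$ steps at $x_0$. So a general logconcave density does require the random start (i).

\end{document}
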